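\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Counting Proof of the Convergence Theorem\\ for the Graph Shift Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graph Shift (GS) Algorithm seeks dense subgraphs by alternating Neighborhood Expansion with Replicator Dynamics. Its convergence theorem, stated by Fan and Cao, says that the iterates either stop at a Karush--Kuhn--Tucker (KKT) point or have a subsequence converging to one. We give a short, self-contained proof that uses neither Zangwill's theorem nor closed mappings. The objective value at a subgraph mode depends only on its support, so no support can recur. Hence the first alternative always holds: on $n$ vertices, the algorithm stops after at most $2^n-1$ expansions. We also treat variants in which Replicator Dynamics is interrupted early.
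\end{abstract}

\noindent\textbf{Keywords:} Graph Shift; Replicator Dynamics; finite termination; dominant sets.

\section{Introduction}

The Graph Shift (GS) Algorithm of Liu and Yan \cite{LY} finds dense subgraphs of a weighted graph, and is used in clustering and visual matching. It descends from the Dominant Sets and Pairwise Clustering (DSPC) Algorithm \cite{PP}, which increases a quadratic form on the simplex by Replicator Dynamics. That procedure can only discard vertices, so the GS Algorithm alternates it with an expansion step that admits new ones.

Fan and Cao \cite{FC12,FC} studied the convergence of this alternation. Their main result \cite[Theorem 2]{FC} states that, from any starting point, the iterates stop at a KKT point or have a subsequence converging to one. Their argument, the only earlier one known to us, checks the hypotheses of Zangwill's theorem \cite{Z}. It relies on the expansion mapping being closed. This can fail where the support changes (Section \ref{sec:ex}), so it is desirable to avoid closedness altogether.

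Other iterative methods have long been analyzed by counting: a strictly monotone method must stop if it has only finitely many values to visit. Wolfe \cite{W} argued this way for the nearest point of a polytope, Selim and Ismail \cite{SI} for $k$-means, and Rontsis et al.\ \cite{RGN} for a nonconvex active-set method. In quadratic programming it is also standard that one stationary point per face suffices to find all the stationary values; see, e.g., \cite{HCR}.

These ideas are not new, and neither is the monotonicity of the two GS procedures. Our observation is that together they settle the convergence of the GS Algorithm. The contributions are:
\begin{enumerate}
\item We prove the convergence theorem in about a page, with no outside results beyond elementary calculus.
\item We obtain the stronger conclusion of finite termination, which was asserted in \cite{LY}, with an explicit bound.
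\item We show that convergence survives when Replicator Dynamics is stopped at vanishing tolerances, but not when it is cut off arbitrarily.
\end{enumerate}

Section \ref{sec:pre} defines the algorithm, and Section \ref{sec:map} outlines the argument. Section \ref{sec:main} contains the whole proof of the main theorem and does not depend on anything after it. Variants, examples and conclusions occupy Sections \ref{sec:other}--\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

\subsection{Rationale of the GS Algorithm}

Let $A=(a_{ij})$ be an $n\times n$ similarity matrix, that is, a symmetric matrix with nonnegative entries. Its diagonal is zero in \cite{FC}, but we do not need this. The goal is to maximize
\[
g(x)=x^TAx\qquad\text{on}\qquad \Delta=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\Big\}.
\]
A point $x$ represents the subgraph on its support $\sigma(x)=\{i:x_i>0\}$.

\begin{definition}\label{def:mode}
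A point $x\in\Delta$ is a \emph{subgraph mode} if $(Ax)_i=g(x)$ for all $i\in\sigma(x)$. The \emph{solution set} $\Gamma$ consists of the subgraph modes that also satisfy $(Ax)_i\le g(x)$ for all $i\notin\sigma(x)$.
\end{definition}

Thus $\Gamma$ is the KKT set of \cite{FC}, whose multiplier must equal $\sum_i x_i(Ax)_i=g(x)$. Every KKT point or local maximizer of $g$ on a face of $\Delta$ is a subgraph mode, so our results also cover these stricter meanings of the term.

\subsection{Mapping Definition}

One step of \emph{Replicator Dynamics} is defined, when $g(x)>0$, by
\[
B(x)_i=x_ir_i,\qquad r_i=r_i(x)=\frac{(Ax)_i}{g(x)}.
\]
For \emph{Neighborhood Expansion}, let $v_i=\max\{(Ax)_i-g(x),0\}$ for $i\notin\sigma(x)$, and $v_i=0$ for $i\in\sigma(x)$. Put
\[
s=\sum_i v_i,\qquad \zeta=\sum_i v_i^2,\qquad \kappa=g(x)s^2+2s\zeta-v^TAv.
\]
If $v=0$, then $C(x)=x$. Otherwise
\[
C(x)=(1-t^*s)x+t^*v,\qquad
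t^*=\begin{cases}1/s,&\kappa\le0,\\ \min\{1/s,\ \zeta/\kappa\},&\kappa>0.\end{cases}
\]
Both mappings take values in $\Delta$.

\subsection{Procedure and Stopping Criteria}

Start from any $x^{(0)}\in\Delta$. As long as $x^{(k-1)}\notin\Gamma$, set
\begin{equation}\label{eq:gs}
x^{(k)}=B^{m_k}\big(C(x^{(k-1)})\big).
\end{equation}
As in \cite[Section 2.2]{FC}, $m_k$ is the number of steps at which Replicator Dynamics reaches a subgraph mode. A mode may be reached only in the limit. If no finite $m_k$ exists, we therefore let $x^{(k)}$ be any limit point of the sequence $B^l(C(x^{(k-1)}))$, $l\to\infty$. The proof does not need this limit point to be unique.

\section{From the GS Algorithm to a Counting Argument}\label{sec:map}

The proof uses the three properties in Table \ref{tab}. The first two show that the iterates are subgraph modes of strictly increasing value. The third shows that there are finitely many such values. It takes the place of both the closedness analysis and Zangwill's theorem.

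\begin{table}[ht]
\centering
\caption{The three properties and their sources}\label{tab}
\begin{tabular}{ll}\toprule
Property & Reason\\ \midrule
Replicator Dynamics ascends to a subgraph mode & $t\ge1+\log t$\\
Expansion improves every subgraph mode outside $\Gamma$ & positive initial slope\\
The support of a subgraph mode determines its value & $x^TAy=y^TAx$\\ \bottomrule
\end{tabular}
\end{table}

\section{Convergence of the GS Algorithm}\label{sec:main}

The monotonicity of $B$ is classical \cite{MS,BE}. We derive it by the logarithmic argument familiar from EM-type algorithms \cite{BPSW}.

\begin{proposition}\label{p:B}
If $g(z)>0$, then $g(B^l(z))$ is nondecreasing in $l$, and every limit point of $B^l(z)$ is a subgraph mode.
\end{proposition}

\begin{proof}
Let $\varphi(r)=r\log r-r+1$, with $\varphi(0)=1$. This function is continuous on $[0,\infty)$ and positive except at $r=1$, where it vanishes.

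Suppose $g(x)>0$. The weights $\pi_{ij}=a_{ij}x_ix_j/g(x)$ sum to $1$, and their $i$-th row and column each sum to $x_ir_i$. If $\pi_{ij}>0$, then $r_i,r_j>0$ and $r_ir_j\ge1+\log r_i+\log r_j$. Since $\sum_i x_ir_i=\sum_i x_i$, we get
\begin{equation}\label{eq:B}
\frac{g(B(x))}{g(x)}=\sum_{i,j}\pi_{ij}r_ir_j
\ \ge\ 1+2\sum_i x_ir_i\log r_i
=1+2\sum_i x_i\varphi(r_i).
\end{equation}
So the bounded sequence $g(B^l(z))$ is nondecreasing, and the ratio of its consecutive terms tends to $1$. At any limit point $x$ we therefore have $\sum_i x_i\varphi(r_i)=0$, that is, $r_i=1$ on $\sigma(x)$.
\end{proof}

The next computation is the one behind Liu and Yan's choice of $t^*$ \cite{LY}.

\begin{proposition}\label{p:C}
For all $x\in\Delta$ we have $g(C(x))\ge g(x)$. The inequality is strict if $x$ is a subgraph mode outside $\Gamma$.
\end{proposition}

\begin{proof}
A subgraph mode outside $\Gamma$ has $v\ne0$, so it suffices to prove strict increase when $v\neq0$. Expanding with $v^TAx=\zeta+sg(x)$ gives
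\begin{equation}\label{eq:C}
g\big((1-ts)x+tv\big)-g(x)=2\zeta t-\kappa t^2.
\end{equation}
Since $\kappa t^*\le\zeta$, the gain at $t=t^*$ is at least $\zeta t^*>0$.
\end{proof}

\begin{proposition}\label{p:S}
Subgraph modes $x,y$ with $\sigma(x)=\sigma(y)$ satisfy $g(x)=g(y)$.
\end{proposition}

\begin{proof}
On the common support, every entry of $Ax$ is $g(x)$ and every entry of $Ay$ is $g(y)$. Hence $g(x)=y^TAx=x^TAy=g(y)$.
\end{proof}

The main theorem now follows by counting supports.

\begin{theorem}\label{t:main}
For every similarity matrix $A$ and every $x^{(0)}\in\Delta$, the GS iteration \eqref{eq:gs} is well defined and stops at a point of $\Gamma$ after at most $2^n-1$ iterations. In particular, \cite[Theorem 2]{FC} holds.
\end{theorem}

\begin{proof}
A point with $g(x)=0$ is a subgraph mode, because all the terms $x_i(Ax)_i$ are nonnegative. Proposition \ref{p:C} thus gives $g(C(x))>0$ for every $x\notin\Gamma$, so each iteration is defined.

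Suppose $N$ iterations are performed. By Propositions \ref{p:B} and \ref{p:C}, the points $x^{(1)},\dots,x^{(N)}$ are subgraph modes and
\[
g(x^{(1)})<g(x^{(2)})<\dots<g(x^{(N)}).
\]
By Proposition \ref{p:S}, their supports are distinct nonempty subsets of $\{1,\dots,n\}$. Hence $N\le2^n-1$.
\end{proof}

The bound counts expansions, not individual applications of $B$.

\section{Convergence for Other GS-type Algorithms}\label{sec:other}

The same count applies to any inner procedure that returns a subgraph mode without lowering $g$. Two further variants call for separate arguments.

The DSPC Algorithm iterates $B$ alone. Its convergence is known from population genetics, through the work of Lyubich, Maistrovskii and Ol'khovskii \cite{LMO} and of Losert and Akin \cite{LA}. For completeness, Appendix \ref{app:dspc} derives it from \eqref{eq:B} by the relative entropy method of that literature.

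\begin{theorem}\label{t:dspc}
If $g(z)>0$, then $B^l(z)$ converges to a subgraph mode $p$ with $(Ap)_i\le g(p)$ for all $i\in\sigma(z)$. In particular, $p\in\Gamma$ if $z$ has full support.
\end{theorem}

The second variant ends the $k$-th Replicator Dynamics procedure at an approximate mode, meaning a point $x$ with
\begin{equation}\label{eq:tol}
(Ax)_i\le g(x)+\varepsilon_k\qquad\text{for all } i\in\sigma(x).
\end{equation}
For $\varepsilon_k>0$, Theorem \ref{t:dspc} shows that a finite $m_k$ achieves this.

\begin{theorem}\label{t:tol}
Let the $m_k$ in \eqref{eq:gs} be any nonnegative integers such that $x^{(k)}$ satisfies \eqref{eq:tol}, where $\varepsilon_k\to0$. Then the sequence stops in $\Gamma$, or all its limit points lie in $\Gamma$.
\end{theorem}

\begin{proof}
We may assume $a=\max a_{ij}>0$. When $v\ne0$, we have $s\le an$ and $\kappa\le3as^2\le3an\zeta$, so $t^*\ge1/(3an)$. Each expansion therefore gains at least $\zeta/(3an)$. Since $g$ is bounded and never decreases, $\zeta(x^{(k)})\to0$ along an infinite run. Together with \eqref{eq:tol}, this gives $(Ax)_i\le g(x)$ for all $i$ at any limit point $x$. Equality holds on $\sigma(x)$ because $\sum_i x_i(Ax)_i=g(x)$.
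\end{proof}

One might hope to drop every condition on $m_k$. The next statement, proved in Appendix \ref{app:cut}, shows that the convergence theorem would then be false.

\begin{proposition}\label{p:cut}
There are a similarity matrix with zero diagonal and a starting point whose orbit under $B\circ C$ never enters $\Gamma$ and has no limit point in $\Gamma$.
\end{proposition}

\section{Verification on Examples}\label{sec:ex}

\subsection{Behavior on the Boundary}

Let $A$ be the adjacency matrix of $K_4$, so that $g(x)=1-\sum_i x_i^2$. The subgraph mode $x=(\frac12,\frac12,0,0)$ lies outside $\Gamma$, and $C(x)=(\frac14,\frac14,\frac14,\frac14)$. However,
\[
C\big(\tfrac{1-u}2,\tfrac{1-u}2,u,0\big)\longrightarrow\big(\tfrac13,\tfrac13,0,\tfrac13\big)\qquad(u\downarrow0).
\]
So $C$ is not closed at $x$, contrary to \cite[Proposition 5]{FC}. Also $B(x)=x$, so the DSPC statement \cite[Theorem 3]{FC} needs a restriction on the starting point, such as that in Theorem \ref{t:dspc}.

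\subsection{Behavior at Termination}

Take two triangles sharing vertex $1$, with other edges $\{2,3\}$ and $\{4,5\}$, and start at vertex $1$. One expansion gives $x=\frac17(3,1,1,1,1)$. Every entry of $Ax$ is $\frac47$, so the algorithm stops. Yet $g(x+td)=g(x)+4t^2$ for $d=(0,1,1,-1,-1)$. Thus $\Gamma$ cannot be replaced by the set of local maximizers in Theorem \ref{t:main}.

\section{Conclusions and Future Work}\label{sec:end}

The GS Algorithm terminates at a KKT point because it never visits two subgraph modes with the same support. No continuity of the expansion and no nondegeneracy of $A$ is needed. We have not determined whether exponentially many expansions can actually occur.

\begin{thebibliography}{99}

\bibitem{BE} L.~E. Baum and J.~A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. \emph{Bull. Amer. Math. Soc.}, 73:360--363, 1967.

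\bibitem{BPSW} L.~E. Baum, T.~Petrie, G.~Soules, and N.~Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. \emph{Ann. Math. Statist.}, 41:164--171, 1970.

\bibitem{FC12} X.~Fan and L.~Cao. A theoretical framework of the graph shift algorithm. In \emph{Proc. AAAI}, 2012.

\bibitem{FC} X.~Fan and L.~Cao. A convergence theorem for the graph shift-type algorithms. arXiv:1306.3002, 2013.

\bibitem{HCR} M.~Hlad\'ik, M.~\v{C}ern\'y, and M.~Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. arXiv:1911.10877, 2019.

\bibitem{LY} H.~Liu and S.~Yan. Robust graph mode seeking by graph shift. In \emph{Proc. ICML}, pages 671--678, 2010.

\bibitem{LA} V.~Losert and E.~Akin. Dynamics of games and genes: discrete versus continuous time. \emph{J. Math. Biol.}, 17:241--251, 1983.

\bibitem{LMO} Yu.~I. Lyubich, G.~D. Maistrovskii, and Yu.~G. Ol'khovskii. Selection-induced convergence to equilibrium in a single-locus autosomal population. \emph{Problems Inform. Transmission}, 16:66--75, 1980.

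\bibitem{MS} H.~P. Mulholland and C.~A.~B. Smith. An inequality arising in genetical theory. \emph{Amer. Math. Monthly}, 66:673--683, 1959.

\bibitem{PP} M.~Pavan and M.~Pelillo. Dominant sets and pairwise clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 29:167--172, 2007.

\bibitem{RGN} N.~Rontsis, P.~J. Goulart, and Y.~Nakatsukasa. An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022, 2019.

\bibitem{SI} S.~Z. Selim and M.~A. Ismail. K-means-type algorithms: a generalized convergence theorem and characterization of local optimality. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 6:81--87, 1984.

\bibitem{W} P.~Wolfe. Finding the nearest point in a polytope. \emph{Math. Programming}, 11:128--149, 1976.

\bibitem{Z} W.~I. Zangwill. \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall, 1969.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{t:dspc}}\label{app:dspc}

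\begin{proof}
Let $p$ be a limit point, $S=\sigma(p)$ and $\lambda=g(p)$. By Proposition \ref{p:B}, $p$ is a subgraph mode and the values of $g$ increase to $\lambda$. Since $B$ never enlarges a support, every iterate $x$ is positive on $S$. Put $D(x)=\sum_{i\in S}p_i\log(p_i/x_i)$. Pinsker's inequality states that $D(x)\ge\frac12\|x-p\|_1^2$. Using $g(x)\le\lambda$,
\begin{align*}
D(B(x))-D(x)&=-\sum_{i\in S}p_i\log r_i\\
&\le\sum_{i\in S}p_i(r_i-1-\log r_i)+\sum_i x_i\,\frac{\lambda-(Ap)_i}{g(x)}.
\end{align*}
In a small neighborhood $U$ of $p$, each term on the right is at most a constant times $x_i\varphi(r_i)$. In the first sum, this holds because $x_i$ is near $p_i>0$, $r_i$ is near $1$, and both $r-1-\log r$ and $\varphi(r)$ are asymptotic to $(r-1)^2/2$ there. In the second sum, either the term vanishes or $r_i$ stays away from $1$.

By \eqref{eq:B}, there is thus a constant $K>0$ such that $W=D+K(\lambda-g)$ satisfies $W(B(x))\le W(x)$ for all iterates $x\in U$. Now $W(x)\ge\frac12\|x-p\|_1^2$ at every iterate, and $W\to0$ along a subsequence. Once $W$ is small enough, the iterates remain in $U$ and $W$ decreases to $0$. Hence $B^l(z)\to p$.

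Finally, suppose $i\in\sigma(z)$ and $(Ap)_i>\lambda$. Then $a_{ij}>0$ for some $j\in S$, so $r_i$ and $x_i$ are positive at every iterate. But $r_i\to(Ap)_i/\lambda>1$, which makes $x_i$ unbounded, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{p:cut}}\label{app:cut}

\begin{proof}
By \eqref{eq:C}, $C(x)$ maximizes $g$ on the segment from $x$ to $v/s$. Replacing $A$ by $A\otimes\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ and $x$ by $x\otimes(\frac12,\frac12)$ therefore respects $g$, $B$, $C$ and $\Gamma$. So we may ignore the condition on the diagonal.

\emph{The matrix.} Take a vertex $c$ and, for each $k\in\mathbb Z/4$, a vertex $b_k$ and a triple of vertices $P_k$. Index $\delta=(1,-3,-6)$ and $\rho=(1,1,48)$ by each triple. Define a symmetric matrix $M$ as follows, where $i,i'\in P_k$, $j\in P_{k+1}$, and unlisted entries are zero:
\begin{gather*}
M_{cc}=-4,\qquad M_{b_kb_{k+2}}=M_{ib_{k+2}}=-\mu,\qquad M_{ib_k}=\delta_i,\\
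M_{ib_{k+1}}=-\beta\rho_i,\qquad M_{ii'}=\delta_i+\delta_{i'}-\gamma,\qquad M_{ij}=-\theta\rho_i.
\end{gather*}
Let $A=\mathbf 1\mathbf 1^T+\eta M$, and put
\[
E_m=-2\sum_{i=1}^3\delta_i(1+\eta\delta_i)^m,\qquad
R_m=\sum_{i=1}^3\rho_i(1+\eta\delta_i)^m,\qquad
\theta=\frac{E_2-\mu E_1/2}{R_2}.
\]
We have $E_m/R_m=\frac8{25}(1+m\eta/20)+O(\eta^2)$. Taking first $\eta>0$ and then $\mu>0$ small, we can choose $\beta$ with $0<E_1/R_1<\beta<\theta$, and $A$ is positive for all $\gamma\in[-1,1]$. Set $\nu=(\theta-\beta)R_2$, so that $0<\nu<E_2$. We choose $\gamma$ last.

Write $h(x)=-x^TMx$. Call $(Mx)_j+h(x)=((Ax)_j-g(x))/\eta$ the \emph{excess} of $j$. Let $y_k(u)$ have mass $u$ at each vertex of $P_k$ and mass $1-3u$ at $b_k$. Then $h(y_k(u))=16u+9\gamma u^2$. Near $y_k(0)$, the vertex $b_{k+2}$ and all vertices of $P_{k-1}\cup P_{k+2}$ have negative excess. We follow $y_k(u)$ through $B,C,B,C$ as $u\downarrow0$.

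\emph{The first two steps.} The point $x=B(y_k(u))$ has masses $(1+\eta\delta_i)u+O(u^2)$ on $P_k$, and $h(x)=E_1u+O(u^2)$. Up to $O(u^2)$, the excess is $(E_1-\beta R_1)u<0$ at $b_{k+1}$ and $(E_1-\theta R_1)u<0$ on $P_{k+1}$. At $b_{k-1}$ and $c$ it is exactly $h(x)>0$. So $w=v/s$ is uniform on these two vertices. Since $x^TMw=0$ and $w^TMw=-1$,
\[
C(x)=\frac{x+h(x)w}{1+h(x)}.
\]

\emph{The third step.} Up to $O(u^2)$, the point $z=B(C(x))$ has masses $(1+\eta\delta_i)^2u$ on $P_k$ and $E_1u/2$ at each of $b_{k-1}$ and $c$, and $h(z)=E_2u$. The excess of $b_{k+1}$ is now $\nu u+O(u^2)$. The three vertices of $P_{k+1}$ have exactly equal excess. Its linear term vanishes by the choice of $\theta$, so it has the form $fu^2+O(u^3)$.

The formulas for $x$, $C(x)$ and $z$ show that $f$ is independent of $\beta$ and continuous in $(\eta,\mu,\gamma)$, including at $\eta=\mu=0$. There $B$ is the identity and the excess formula gives $(h(x)-16u)/(1+h(x))$, so $f=9\gamma$. For small $\eta$ and $\mu$, the coefficient $f$ therefore changes sign as $\gamma$ runs over $[-1,1]$. Since $\nu$ and $E_2$ do not depend on $\gamma$, we can fix $\gamma$ with
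\[
0<f/\nu<\min\{1/4,\ (E_2-\nu)/16\}.
\]

\emph{The fourth step.} At $z$ we have $v/s=y:=y_{k+1}(u')$, where $u'=(f/\nu)u+O(u^2)$. The derivative of $g$ along the segment from $z$ to $y$ is affine and is positive at $z$. At $y$ it equals
\[
2\eta\,(y^TMy-z^TMy)=2\eta\,(E_2-\nu-16f/\nu)\,u+O(u^2)>0.
\]
Hence $C(z)=y_{k+1}(u')$, with $0<u'<u/2$ for all small $u$.

By induction, the orbit of $B(y_0(u))$ under $B\circ C$ always has $v\ne0$, so it never enters $\Gamma$. Its limit points are the four points $y_k(0)$. None lies in $\Gamma$, because the first vertex of $P_k$ has excess $\delta_1=1$ there.
\end{proof}

\end{document}
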